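# Refitted Dyadic Regression Trees and the Minimax Rate for Jointly Sparse Multivariate Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, the minimax risk of estimating $p$ regression functions that are $(\alpha,C)$-smooth and depend on the same $r$ unknown variables out of $d$. The result holds for fixed $\alpha$ and $r$ and for all $n$, $d$ and $p$. When $\log d\le n^\xi$ with $\xi<1$, the rate is
$$p\,n^{-2\alpha/(2\alpha+r)}+\frac{\log d}{n}+p\left(\frac{\log d}{n\log n}\right)^{1+2\alpha/r}.$$
The last term is the part of the cost of variable selection that the responses cannot share. A refitted multivariate dyadic regression tree attains the rate without knowing $\alpha$ or $r$. We also find the boundary of consistency: it is $\log d=o(n)$ if $\alpha<1$, and $\log d=o(n\log(e\min(n,p)))$ if $\alpha\ge1$.

## 1 Introduction

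When many outcomes are recorded on the same subjects, a few covariates often drive all of them. Pooling the outcomes should make these covariates easier to find. This paper asks how much easier, when the dependence is nonparametric.

We observe $n$ independent copies $(\mathbf x^i,\mathbf y^i)$ of a pair satisfying
$$\mathbf y=f(\mathbf x)+\boldsymbol\epsilon,\qquad \mathbf x\in[0,1]^d,\quad \mathbf y\in\mathbb R^p .$$
The function $f=(f_1,\dots,f_p)$ is *jointly sparse*: $f(\mathbf x)=f(\mathbf x_S)$ for an unknown set $S$ of $r$ variables. The risk is the squared $L_2$ error summed over the responses. Liu and Chen [9] introduced multivariate dyadic regression trees (MDRTs) for this problem. For $\alpha$-smooth functions, fixed $r$ and $d=O(\exp(n^\xi))$, their main theorem bounds the risk by a multiple of
$$p\left(\frac{\log n+\log d}{n}\right)^{2\alpha/(2\alpha+r)}.\tag{1}$$

Related work falls into three groups: (i) linear and additive models, (ii) fully nonparametric models with one response, and (iii) tree models. In jointly sparse linear models the rate is $r(p+\log(d/r))/n$ under conditions on the design [11], so the selection cost is paid once for all responses. Verzelen [18] showed that random design changes the rates of sparse linear regression in ultra-high dimension. Jointly sparse additive models are studied in [10].

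For one response, the minimax rate is $n^{-2\alpha/(2\alpha+r)}+r\log(d/r)/n$. Dalalyan, Ingster and Tsybakov [3] proved this in white noise, with an adaptive estimator. Yang and Tokdar [21] proved it under random design. Treating the responses separately therefore gives
$$p\,n^{-2\alpha/(2\alpha+r)}+p\,\frac{\log d}{n},\tag{2}$$
which is the best earlier bound we know for the present problem.

The theory of dyadic trees goes back to Donoho [4] and Scott and Nowak [14]. More recently, Jeong and Ročková [8] and Xu, Ghosh and Tan [20] obtained rates that are optimal up to logarithms, for Bayesian forests and for empirical risk minimizing trees respectively. Their function classes also allow anisotropy and spatial heterogeneity, but the response is scalar.

The linear theory suggests that pooling simply removes the factor $p$ from the last term of (2). This turns out to be false. We make two contributions. (i) We construct a refitted MDRT that adapts to $\alpha$ and $r$. Its risk bound is never of larger order than (1) or (2), and can be smaller than both by a power of $n$. (ii) We prove a matching lower bound, logarithms included, with no restriction on $d$ or $p$. For bounded $p$ our rate reduces to the known rate (2); the new phenomena appear when $p$ grows.

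Section 2 defines the estimator. Section 3 states and proves the results. Section 4 discusses computation, and Section 5 concludes.

## 2 Refitted Multivariate Dyadic Regression Trees

For $A\subset\{1,\dots,d\}$ and $J\ge0$, consider the dyadic tree that halves each coordinate in $A$ exactly $J$ times along every branch and splits no other coordinate. Let $\mathcal V_A^{m,J}$ be the space of real functions that are polynomials in $\mathbf x_A$ of degree at most $m$ on each terminal cell. A $p$-tuple of such functions is an MDRT in the sense of [9], with active set $A$ at every node.

Let $\Theta$ be the set of integer triples $\theta=(s,m,J)$ with $1\le s\le\min(d,\log_2n)$ and $0\le m,J\le\log_2n$. Take three disjoint parts of the sample, each of size $\lfloor n/3\rfloor$. Let $\gamma$ be a bound on the functions $|f_j|$.

1. **Screening.** For each $\theta$, let $\widehat A_\theta$ minimize, over sets $A$ of size $s$, the pooled residual sum of squares
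$$\sum_{j=1}^p\ \min_{g\in\mathcal V_A^{m,J}}\ \sum_{i\in\text{part 1}}\big(\mathbf y^i_j-g(\mathbf x^i)\big)^2 .$$
2. **Refitting.** On part 2, fit each response by least squares in $\mathcal V^{m,J}_{\widehat A_\theta}$ and truncate the fit to $[-\gamma,\gamma]$. Call the result $\widehat f_\theta$.
3. **Validation.** Let $\widehat f$ be the candidate $\widehat f_\theta$ with the smallest squared error on part 3.

Ties are broken by any fixed measurable rule. Selecting variables before estimating, and splitting the sample between stages, are familiar devices [1, 19]. Here refitting ensures that a wrong set $\widehat A_\theta$ harms the final estimate only through the variables it omits.

## 3 Statistical Properties

Let $P$ be the law of $\mathbf x$, and let $\mu$ be Lebesgue measure in the relevant dimension. We write $\|\cdot\|_P$ and $\|\cdot\|_\mu$ for the $L_2$ norms, and $\|\cdot\|$ for the Euclidean or Frobenius norm. The risk is
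$$R(\widehat f,f)=\mathbf E\sum_{j=1}^p\|\widehat f_j-f_j\|_P^2 .$$
For uniform design this is the risk used in [9]. Throughout, $n\ge3$ and $d\ge\max(r,2)$.

**Definition 1** *Write $\alpha=q+\beta$ with $q$ a nonnegative integer and $0<\beta\le1$. The class $\mathcal D(\alpha,C)$ consists of the $q$ times differentiable functions on the unit cube whose partial derivatives of order $q$ are $\beta$-Hölder with constant $C$.*

**Assumption 1** *There is a set $S$ of size $r$ such that every $f_j$ depends only on $\mathbf x_S$, lies in $\mathcal D(\alpha,C)$, and satisfies $|f_j|\le\gamma$.*

**Assumption 2** *For all $v\in\mathbb R^p$, $\mathbf E[e^{\langle v,\boldsymbol\epsilon\rangle}\mid\mathbf x]\le e^{\sigma^2\|v\|^2/2}$.*

This covers independent centered errors that are bounded or Gaussian.

**Assumption 3** *For every set $A$ of at most $2r$ variables, $\mathbf x_A$ has a density with values in $[1/b,b]$.*

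The covariates may thus be dependent, and $P$ need not be known. Generic constants $c$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\alpha,r,C,\gamma,\sigma,b$. In lower bounds they may also depend on the Fisher information $\mathcal I$ defined below. They never depend on $n$, $d$ or $p$.

To state the rate, put
$$\nu=n^{-2\alpha/(2\alpha+r)},\quad \delta=\frac{\log d}{n},\quad N=\min(n,p),\quad L=\log(eN),\quad W=\min\{1,(\delta/L)^{1/r}\}.$$
For $u>0$, let $\ell(u)=\log(e+1/u)$ and
$$\tau(u)=\max\{h\in(0,1]:h\log(e/h)\le u\}\asymp\min\{1,u/\ell(u)\}.$$
Finally, define
$$\Psi_0=\tau(\delta)^{1+2\alpha/r},\qquad \Psi_1=W^{2\alpha+r-1}\tau(LW),\qquad \Psi=\begin{cases}\Psi_0,&\alpha<1,\\ \Psi_1,&\alpha\ge1.\end{cases}$$

**Proposition 1** *Fix any $P$ satisfying Assumption 3. Let the errors $\epsilon^i_j$ be i.i.d. and independent of the design. Suppose their density $\varphi$ has an absolutely continuous square root, with $\mathcal I=4\int((\sqrt\varphi)')^2<\infty$. Then the minimax risk over the functions in Assumption 1 satisfies*
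$$R^*:=\inf_{\widetilde f}\sup_fR(\widetilde f,f)\gtrsim\min\{p,\ p\nu+\delta+p\Psi\}.$$

Gaussian noise qualifies, and so does the bounded noise with density $\cos^2(\pi z/2)$ on $[-1,1]$. Our main theorem is the matching upper bound.

**Theorem 1** *Under Assumptions 1 to 3, for all $n$, $d$ and $p$, the refitted MDRT satisfies*
$$R(\widehat f,f)\lesssim\min\{p,\ p\nu+\delta+p\Psi\}.$$

**Corollary 1** *Suppose the hypotheses of both results hold.*

*(i) If $\log d\le n^\xi$ for a fixed $\xi<1$, then, with constants depending also on $\xi$,*
$$R^*\asymp p\,n^{-2\alpha/(2\alpha+r)}+\frac{\log d}{n}+p\left(\frac{\log d}{n\log n}\right)^{1+2\alpha/r}.\tag{3}$$

*(ii) Let $n\to\infty$. For $\alpha<1$, $R^*/p\to0$ if and only if $\log d=o(n)$. For $\alpha\ge1$, $R^*/p\to0$ if and only if $\log d=o(nL)$.*

**Remark 1** Take $\alpha=1$, $r=2$, $\log d\asymp n^{0.9}$ and $p=n$. The risk per response is bounded by $n^{-0.05}$ in (1) and by $n^{-0.1}$ in (2). Its true order is $n^{-0.2}/\log^2n$.

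**Remark 2** In the range of (3), not knowing $S$ costs only a constant factor exactly when
$$\log d\lesssim\min\big\{p\,n^{r/(2\alpha+r)},\ n^{1-2\alpha r/(2\alpha+r)^2}\log n\big\}.$$
The second limit comes from the shared design. A bump of width $w$ and height $w^\alpha$ is seen by about $nw^r$ sample points, however many responses contain it. In the worst case these points carry information of order $nw^r\log n$, which must exceed $\log d$ for the relevant variable to be found.

**Remark 3** Some design condition is necessary. Let $\mathbf x$ be uniform on $\{0,1\}^d$ with probability $\eta=\min(1,\delta/8)$, and zero otherwise. Let every $f_j$ equal $c\,\mathbf x_k$ for an unknown $k$. Each observation carries information at most $\eta\log2$ about $k$, and the squared distance between hypotheses is $pc^2\eta/2$. For $d\ge16$, Fano's inequality gives $R^*\gtrsim p\min(1,\delta)$, so pooling gains nothing.

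We record some elementary facts. The function $\tau$ is nondecreasing, with $\tau(u)\le u$ and $\tau(2u)\asymp\tau(u)$, and
$$0<z\lesssim1\ \text{ and }\ z\,\ell(z)\lesssim u\quad\Longrightarrow\quad z\lesssim\tau(u).\tag{4}$$
Since $LW^r\le\delta$ and $\tau(LW)\ge\tau(W)\gtrsim W^2$,
$$\Psi_0\le\min(1,\delta),\qquad W^{2\alpha+r+1}\lesssim\Psi_1\le\min(1,\delta)\,W^{2\alpha}.\tag{5}$$
If $\delta\le1$ and $L\lesssim\ell(\delta)$, then $\delta^{1/r}\le LW\lesssim\delta^{1/(2r)}$, so $\tau(LW)\asymp LW/\ell(\delta)$. In that case
$$\Psi_0\asymp(\delta/\ell(\delta))^{1+2\alpha/r},\qquad \Psi_1\asymp(\ell(\delta)/L)^{2\alpha/r}\,\Psi_0\gtrsim\Psi_0.\tag{6}$$

**Proof of Corollary 1**: In (i), $L\lesssim\log n\asymp\ell(\delta)$, so (6) applies and settles the case $\alpha<1$. Let $\alpha\ge1$. If $p\Psi_1\le\delta$, then $\delta$ absorbs both $p\Psi_0$ and $p\Psi_1$. Otherwise (5) gives $p\ge W^{-2\alpha}\ge n^{2\alpha(1-\xi)/r}$, so $L\asymp\log n$ and $\Psi_1\asymp\Psi_0$.

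For (ii), $\Psi_0\to0$ if and only if $\delta\to0$. By (5), $\Psi_1\to0$ if and only if $\delta/L\to0$. Finally, $\delta/p\le\delta/L\le\delta$. □

**Proof of Theorem 1**: We first show that the screened set fits the noiseless values well on the sample. We then show that no set omitting an influential variable can do so.

Truncation gives $R(\widehat f,f)\le4\gamma^2p$, so we may assume that $n$ exceeds a large constant. Changing $n$ by a bounded factor does not change the order of the rate. In this proof, $n$ therefore denotes the size of one part.

Consider the triple $\theta^*=(r,q,J)\in\Theta$ with $2^J\le n^{1/(2\alpha+r)}<2^{J+1}$. Write $\mathcal V_A=\mathcal V_A^{q,J}$ and $\widehat A=\widehat A_{\theta^*}$. All sets $A$ below have size $r$, and $D:=\dim\mathcal V_A\asymp n\nu$.

**Lemma 1** *Let $g\in\mathcal D(\alpha,2C)$ on $[0,1]^s$, where $1\le s\le r$, and let $Q$ be a subcube of side $\rho$. On $Q$, $g$ is uniformly within $c_1\rho^\alpha$ of a polynomial of degree at most $q$, and*
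$$\sup_Q|g|\le c_1\rho^\alpha+c_1\Big(\rho^{-s}\int_Qg^2\Big)^{1/2}.\tag{7}$$
*If $\alpha\ge1$, the Lipschitz constant of $g$ on $Q$ is $\lesssim\rho^{\alpha-1}+\rho^{-1}\sup_Q|g|$.*

**Proof**: Take the Taylor polynomial at a point of $Q$. The remainder is $O(\rho^\alpha)$, and for $\alpha\ge1$ its Lipschitz constant is $O(\rho^{\alpha-1})$. Rescale $Q$ to the unit cube and use the equivalence of norms on polynomials of degree at most $q$. □

Let $F$ be the $n\times p$ matrix of values $f_j(\mathbf x^i)$ on part 1, with columns $F_j$. Let $\Pi_A$ be the orthogonal projection of $\mathbb R^n$ onto the evaluations of $\mathcal V_A$. Put
$$\operatorname{res}_j(A)=\tfrac1n\|(I-\Pi_A)F_j\|^2,\qquad \varepsilon=\nu+\delta/p .$$

**Lemma 2** $\ \frac1p\sum_j\mathbf E\operatorname{res}_j(\widehat A)\lesssim\varepsilon$.

**Proof**: Condition on the design. Let $Z$ be the noise matrix and $U_A=(I-\Pi_A)F$. Comparing the screening criterion at $\widehat A$ and at $S$ gives
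$$\tfrac12\|U_{\widehat A}\|^2\le\|U_S\|^2+2\langle U_S,Z\rangle+\max_AX_A+\max_A\|\Pi_AZ\|^2,$$
where $X_A=-2\langle U_A,Z\rangle-\frac12\|U_A\|^2$. Lemma 1 gives $\|U_S\|^2\lesssim np\nu$, and the second term has mean zero.

By Assumption 2, $\mathbf Ee^{X_A/(4\sigma^2)}\le1$. With an independent standard Gaussian matrix $Z'$,
$$\mathbf Ee^{\|\Pi_AZ\|^2/(4\sigma^2)}=\mathbf Ee^{\langle\Pi_AZ',Z\rangle/(\sqrt2\sigma)}\le\mathbf Ee^{\|\Pi_AZ'\|^2/4}\le2^{pD/2}.$$
There are at most $d^r$ sets. By Jensen's inequality, both expected maxima are at most $4\sigma^2(r\log d+pD)$. Divide by $np$. □

Define the influence of variable $k$ on response $j$, and the average omitted influence, by
$$V_{jk}=\Big\|f_j-\int_0^1f_j\,d\mathbf x_k\Big\|_\mu^2\le\gamma^2,\qquad \Delta=\frac1p\sum_{j=1}^p\sum_{k\in S}V_{jk}\Pr(k\notin\widehat A).$$

**Lemma 3** $\ R(\widehat f,f)\lesssim p(\nu+\Delta)$.

**Proof**: We use standard arguments for least squares [2] and sample splitting [7].

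*Approximation.* Condition on $\widehat A=A$. Integrating $f_j$ over the variables in $S\setminus A$ gives a function of $\mathbf x_A$ in $\mathcal D(\alpha,C)$. By the Efron–Stein inequality [5], its squared $\mu$-distance from $f_j$ is at most $\sum_{k\in S\setminus A}V_{jk}$. Lemma 1 then gives $g_j\in\mathcal V_A$ with
$$\|f_j-g_j\|_\mu^2\lesssim\nu+\sum_{k\in S\setminus A}V_{jk}.$$

*Refitting.* Rescaled orthonormal polynomials on the cells form a $\mu$-orthonormal basis $\Phi$ of $\mathcal V_A$. It satisfies $\|\Phi(\mathbf x)\|^2\lesssim D$ and $\mathbf E\Phi\Phi^T\succeq I/b$.

The matrix Chernoff bound [16] concerns $n$ i.i.d. positive semidefinite $D\times D$ matrices with norm at most $B$ and mean $\succeq\lambda I$. It states that their average is $\succeq\lambda I/2$ except with probability $De^{-n\lambda/(8B)}$. So the Gram matrix on part 2 is $\succeq I/(2b)$ except with probability $De^{-cn/D}\lesssim1/n$.

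On this event, the untruncated fit $\widetilde f_j$ satisfies
$$\|\widetilde f_j-g_j\|_\mu^2\le\frac{4b}n\Big(\sum_{i\in\text{part 2}}(f_j-g_j)^2(\mathbf x^i)+\|\Pi\boldsymbol\epsilon_j\|^2\Big),$$
where $\Pi$ and $\boldsymbol\epsilon_j$ are the projection and noise vector on part 2. The right side has mean at most $4b(b\|f_j-g_j\|_\mu^2+\sigma^2D/n)$. Truncation does not increase the error, and it bounds the error off the event. Only the variables in $S\cup A$ are involved, so Assumption 3 gives $R(\widehat f_{\theta^*},f)\lesssim p(\nu+\Delta)$.

*Validation.* Condition on parts 1 and 2. Put $u_\theta=\widehat f_\theta(\mathbf x)-f(\mathbf x)$ and $R_\theta=\mathbf E\|u_\theta\|^2$. Step 3 minimizes the sample mean $\overline X_\theta$ of $X_\theta=\|u_\theta\|^2-2\langle u_\theta,\boldsymbol\epsilon\rangle$. Since $\|u_\theta\|^2\le4\gamma^2p$, the choice $\lambda=1/(4\sigma^2+8\gamma^2p)$ gives
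$$\mathbf Ee^{-\lambda X_\theta}\le\mathbf Ee^{-\lambda\|u_\theta\|^2/2}\le e^{-\lambda R_\theta/4}.$$
Hence $\mathbf E\max_\theta(R_\theta/4-\overline X_\theta)\le\log|\Theta|/(\lambda n)$. The selected candidate therefore has expected risk at most $4R_{\theta^*}+4\log|\Theta|/(\lambda n)$. The last term is $\lesssim p\nu$. □

It remains to prove $\Delta\lesssim\varepsilon+\Psi$. For the next four lemmas, fix $j$ and $k\in S$ with $V:=V_{jk}\ge\nu$. Write $\mathbf x_S=(a,u)$, where $u=\mathbf x_k$. When $r=1$, $a$ ranges over a single point of mass one. Put
$$g(a,u)=f_j(a,u)-\int_0^1f_j(a,u')\,du',\qquad v(a)=\int_0^1g(a,u)^2du,\qquad \Omega=\int\operatorname{osc}(a)\,da,$$
where $\operatorname{osc}(a)=\max_uf_j(a,u)-\min_uf_j(a,u)$. With $K=\max(2\gamma,2c_1)$, define $w\in(0,1]$ and $h>0$ by
$$\sup|g|=Kw^\alpha,\qquad V=w^{2\alpha+r-1}h .$$
The example to keep in mind is a plateau of height $w^\alpha$, with length $h$ in direction $u$ and width $w$ in the other directions.

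**Lemma 4** *Let $\kappa=2\alpha/(2\alpha+r-1)$. Then $h\ge w$ and $\sup_av(a)\lesssim w^{2\alpha}h^\kappa$. If $\alpha\ge1$, each $f_j(a,\cdot)$ has Lipschitz constant $\lesssim w^{\alpha-1}$, and $\Omega\gtrsim w^{\alpha+r-1}\max(1,h)$.*

**Proof**: Note that $g\in\mathcal D(\alpha,2C)$. Apply (7) on a cube $Q$ of side $w$ containing a maximizer of $|g|$. This gives $\int_Qg^2\ge w^{2\alpha+r}$, so $h\ge w$.

The bound on $v$ is immediate if $h\ge1$ or $r=1$. Otherwise let $\rho=V^{1/(2\alpha+r-1)}\le1$. Apply (7) to $g(\cdot,u)$ on an $(r-1)$-dimensional cube of side $\rho$ containing $a$. Squaring and integrating over $u$ gives
$$v(a)\lesssim\rho^{2\alpha}+\rho^{1-r}V=2w^{2\alpha}h^\kappa .$$

The Lipschitz bound follows from Lemma 1 on cubes of side $w$. Finally, $g(a,u)^2\le Kw^\alpha\operatorname{osc}(a)$. Integrating over the unit cube gives $V\le Kw^\alpha\Omega$. Integrating over $Q$ gives $w^{2\alpha+r}\le Kw^{\alpha+1}\Omega$. □

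The next lemma is the main step. It shows that a tree which ignores $u$ cannot reproduce values that $f_j(a,\cdot)$ rarely takes. It pairs a small-ball estimate with a net, in the spirit of [12, 13]. Define
$$G(t,\eta)=\big\{(a,u):\ \mu\{u':|f_j(a,u')-f_j(a,u)|\le4t\}\le\eta\big\},\qquad \delta_*=\delta+\frac{D\log n}n .$$

**Lemma 5** *There are constants $K_1\ge1$ and $c>0$ with the following property. Let $t\ge n^{-3}$ and $1/n\le\eta\le1/2$, and suppose $\pi=\mu(G(t,\eta))$ satisfies $\pi\log(1/\eta)\ge K_1\delta_*$. Then with probability at least $1-2n^{-2}$, for every $A\not\ni k$, at least $cn\pi$ entries of $(I-\Pi_A)F_j$ exceed $t$ in absolute value.*

**Proof**: Put $n_0=n\pi/(4b)$. The hypothesis gives $n\pi\ge D$. By the binomial Chernoff bound, at least $2n_0$ sample points lie in $G(t,\eta)$, except with probability $e^{-D/(8b)}\le n^{-2}$. This event does not involve $A$, so it stays outside the union bound below.

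Fix $A\not\ni k$ and condition on the covariates in $(S\cup A)\setminus\{k\}$. Then $\Pi_A$ and the $a^i$ are fixed. The $u^i$ are independent, with densities in $[b^{-2},b^2]$. Take a Euclidean $t$-net of the ball of radius $\gamma\sqrt n$ in the range of $\Pi_A$, with at most $(1+2\gamma\sqrt n/t)^D\le e^{cD\log n}$ points.

For a net point $z$, call $i$ *matched* if $|f_j(a^i,u^i)-z_i|\le2t$. The set
$$\Gamma(z)=\big\{i:\ \mu\{u':|f_j(a^i,u')-z_i|\le2t\}\le\eta\big\}$$
is fixed by the conditioning. Its members are matched independently, each with probability at most
$$\min\{b^2\eta,\ 1-b^{-2}/2\}\le\eta^{c_b}.$$
Here $c_b\in(0,1/2]$ depends only on $b$: use the first bound if $\eta\le b^{-4}$ and the second otherwise.

Choose $\vartheta\in(0,1/2)$ whose binary entropy satisfies $H(\vartheta)\le(c_b/4)\log2$. If $|\Gamma(z)|=M\ge n_0$, the probability that at most $\vartheta M$ members are unmatched is at most
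$$e^{H(\vartheta)M}\eta^{c_bM/2}\le\eta^{c_bn_0/4}.$$
Sum over the net, remove the conditioning, and sum over $A$. For large $K_1$ the total is at most
$$\exp\Big(r\log d+cD\log n-\frac{c_b}{16b}\,n\pi\log(1/\eta)\Big)\le n^{-2}.$$

Now work outside both exceptional events. Suppose that for some $A\not\ni k$, fewer than $\vartheta n_0$ residual entries exceed $t$ in absolute value. Choose a net point $z$ within $t$ of $\Pi_AF_j$. Then fewer than $\vartheta n_0$ indices are unmatched.

By the triangle inequality, every matched $i$ with $(a^i,u^i)\in G(t,\eta)$ belongs to $\Gamma(z)$. Hence $|\Gamma(z)|\ge n_0$, and so more than $\vartheta n_0$ indices are unmatched. This is a contradiction. □

Rare values arise in two ways. A function of small variance is rarely far from its median. Also, a Lipschitz function must spend time passing through intermediate values.

**Lemma 6** *There is a constant $K_2$ such that each conclusion below holds with probability at least $1-1/n$, simultaneously for all $A\not\ni k$.*

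*(a) If $w^{r-1}h\,\ell(h)\ge K_2\delta_*$, then $\operatorname{res}_j(A)\gtrsim V$.*

*(b) If $\alpha\ge1$, $1/n\le\eta\le1/2$ and $w^r\max(1,h)\log(1/\eta)\ge K_2\delta_*$, then $\operatorname{res}_j(A)\gtrsim\eta^2V^3$.*

**Proof**: (a) Let $\phi(a,u)$ be $f_j(a,u)$ minus the smallest median of $f_j(a,\cdot)$. A median is within one standard deviation of the mean, so
$$v(a)\le\int\phi(a,u)^2du\le2v(a).$$
For $l\ge0$, put $t_l=2^{-l}Kw^\alpha$ and $\pi_l=\mu\{|\phi|>5t_l\}$. Since $|\phi|\le2t_0$, we have $V\le100\sum_lt_l^2\pi_l$.

Suppose $|\phi(a,u)|>5t_l$ and $|f_j(a,u')-f_j(a,u)|\le4t_l$. Then $\phi(a,u')$ has the sign of $\phi(a,u)$ and absolute value greater than $t_l$. The set of such $u'$ has measure at most $\min\{1/2,2v(a)/t_l^2\}$. By Lemma 4, this is at most
$$\eta_l:=\min\{1/2,\ K_34^lh^\kappa\}$$
for a constant $K_3\ge1$. Thus $\mu(G(t_l,\eta_l))\ge\pi_l$. Also $\eta_l\ge1/n$, because $h\ge V\ge1/n$ and $\kappa\le1$. Since $\eta_l\le\min(1/2,4^l\eta_0)$,
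$$\ell(h)\lesssim\log(1/\eta_0)\le(1+2l)\log(1/\eta_l).$$

Call $l$ *active* if $t_l\ge n^{-3}$ and $\pi_l\log(1/\eta_l)\ge K_1\delta_*$. Then
$$\sum_{l\text{ inactive}}t_l^2\pi_l\le2n^{-6}+\frac{c\,\delta_*w^{2\alpha}}{\ell(h)}\sum_{l\ge0}(1+2l)4^{-l}\le2n^{-6}+\frac{c'V}{K_2}.$$
For large $K_2$ and $n$, the active levels therefore satisfy $\sum t_l^2\pi_l\ge V/200$.

Apply Lemma 5 at each of the $O(\log n)$ active levels. Every real $z$ satisfies $\sum_lt_l^2\mathbf 1\{|z|>t_l\}\le\frac43z^2$. Summing this over the residual entries gives
$$\operatorname{res}_j(A)\gtrsim\sum_{l\text{ active}}t_l^2\pi_l\gtrsim V.$$

(b) Put $t=\eta\Omega/32$ and fix $a$. Call a value $y$ *common* if $\mu\{u':|f_j(a,u')-y|\le4t\}>\eta$. A family of common values more than $8t$ apart has at most $1/\eta$ members. Taking a maximal family, we cover all common values by intervals of total length at most $16t/\eta=\Omega/2$.

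The range of $f_j(a,\cdot)$ is an interval of length $\operatorname{osc}(a)$. Its values that are not common form the image of the section of $G(t,\eta)$ at $a$. By the Lipschitz bound,
$$c\,w^{\alpha-1}\mu\{u:(a,u)\in G(t,\eta)\}\ge\operatorname{osc}(a)-\Omega/2 .$$
Integrating over $a$ and using Lemma 4,
$$\pi:=\mu(G(t,\eta))\gtrsim w^{1-\alpha}\Omega\gtrsim w^r\max(1,h)\ge V.$$
Also $\Omega\gtrsim V$, so $t\gtrsim\eta V\ge n^{-2}$, and $t\ge n^{-3}$ for large $n$. For large $K_2$, Lemma 5 gives $\operatorname{res}_j(A)\gtrsim t^2\pi\gtrsim\eta^2V^3$. □

When the hypotheses of Lemma 6 fail, the influence is small.

**Lemma 7** *If $w^{r-1}h\,\ell(h)\lesssim\delta_*$, then $V\lesssim\nu+\Psi_0$. If in addition $\alpha\ge1$, $\delta_*\lesssim\delta<L$ and $w^r\max(1,h)L\lesssim\delta$, then $V\lesssim\Psi_1$.*

**Proof**: We use the inequality $\ell(z/\lambda)\le2\ell(z)\log(e+\lambda)$.

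For the first claim, put $\rho=V^{1/(2\alpha+r)}$ and $\lambda=h/w\ge1$. Then $\rho\ge w=h/\lambda$ and $\rho^r=w^{r-1}h\,\lambda^{-2\alpha/(2\alpha+r)}$. Hence $\rho^r\ell(\rho^r)\lesssim w^{r-1}h\,\ell(h)\lesssim\delta_*$. By (4),
$$V\lesssim\tau(\delta_*)^{1+2\alpha/r}\lesssim\Psi_0+(\nu\log n)^{1+2\alpha/r}\lesssim\Psi_0+\nu .$$

For the second claim, $\delta=LW^r$. Now put $\lambda=W/w$ and $z=V/W^{2\alpha+r-1}=h\lambda^{-(2\alpha+r-1)}$. The hypotheses give
$$\lambda\gtrsim1,\qquad h\lesssim\lambda^r,\qquad h\,\ell(h)\lesssim LW\lambda^{r-1}.$$
Therefore $z\lesssim\lambda^{1-2\alpha}\lesssim1$ and $z\,\ell(z)\lesssim\lambda^{-2\alpha}\log(e+\lambda)\,LW\lesssim LW$. By (4), $z\lesssim\tau(LW)$. □

We can now bound $\Delta$. Whenever Lemma 6(a) applies to a pair $(j,k)$,
$$V_{jk}\Pr(k\notin\widehat A)\lesssim\mathbf E\operatorname{res}_j(\widehat A)+1/n.\tag{8}$$
Every other pair has $V_{jk}\lesssim\nu+\Psi_0$ by Lemma 7. Lemma 2 thus gives $\Delta\lesssim\varepsilon+\Psi_0$ for every $\alpha>0$. This settles the case $\alpha<1$.

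Let $\alpha\ge1$, and put
$$\zeta=\frac{2\alpha}{2\alpha+r},\qquad c_0=\frac{\zeta r}{16(2\alpha+r+1)}.$$
If $\delta\ge L$, then $\Psi_1=1$ and there is nothing to prove. If $\delta\le N^{-c_0}$, then $L\lesssim\ell(\delta)$, and (6) gives $\Psi_0\lesssim\Psi_1$.

In the remaining case, $N^{-c_0}<\delta<L$. Using (5) for the last inequality, we have
$$\delta_*\lesssim\delta,\qquad \varepsilon\le N^{-\zeta}+L/N\lesssim N^{-\zeta},\qquad \Psi_1\gtrsim N^{-\zeta/8}.$$
Take $\eta=\frac12N^{-\zeta/4}$, so that $\log(1/\eta)\asymp L$. Consider a pair with $V_{jk}\ge\nu+\Psi_1$.

- If Lemma 6(a) applies, then (8) holds.
- If Lemma 6(b) applies, then (8) holds with an extra factor $(\eta\Psi_1)^{-2}\lesssim N^{3\zeta/4}$ on the expected residual.
- If neither applies, then $V_{jk}\lesssim\Psi_1$ by Lemma 7.

Summing over all pairs and using Lemma 2,
$$\Delta\lesssim\nu+\Psi_1+N^{3\zeta/4}\varepsilon\lesssim\nu+\Psi_1+N^{-\zeta/4}\lesssim\nu+\Psi_1 .$$
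Lemma 3 completes the proof of Theorem 1. □

**Proof of Proposition 1**: It suffices to prove the lower bounds $p\nu$, $\min(p,\delta)$ and $p\Psi$ separately. Let $P_y$ be the law of $(y+\epsilon_1,\dots,y+\epsilon_p)$. We begin with an information bound, using Shtarkov's normalized maximum likelihood density [15].

**Lemma 8** *For each $B>0$ there is a law $Q_B$ with $\mathrm{KL}(P_y\|Q_B)\le c\log(1+p\,\mathcal IB^2)$ for all $y\in[0,B]$, where $c$ is absolute.*

**Proof**: Let $s_y$ be the square root of the density of $P_y$. Since $\int\sqrt\varphi(\sqrt\varphi)'=0$, we have $\|\partial_ys_y\|_\mu^2=p\,\mathcal I/4$. Let $s^*=\sup_{y\in[0,B]}s_y$. Then $0\le s^*-s_y\le\int_0^B|\partial_zs_z|\,dz$, so
$$\|s^*-s_y\|_\mu\le t:=B\sqrt{p\,\mathcal I}/2 .$$
Let $s=s^*/\|s^*\|_\mu$, and let $Q_B$ have density $s^2$. Then $s_y\le(1+t)s$ and $\|s_y-s\|_\mu\le2t$. The first inequality gives $\mathrm{KL}\le2\log(1+t)$, which suffices for $t\ge1$. For $t\le1$,
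$$\mathrm{KL}\le\chi^2=\int(s_y-s)^2(1+s_y/s)^2\le36t^2.\qquad\square$$

*The term $p\nu$.* This is the classical construction. Partition $[0,1]^r$ into cubes of side $\rho=1/\lceil n^{1/(2\alpha+r)}\rceil$. For each response and each cube, include or omit a smooth bump of height $c\rho^\alpha$. For small $c$, Assumption 1 holds.

Shifting one error by $y$ moves its law by squared Hellinger distance at most $\mathcal Iy^2/4$. So switching one bump moves the law of the sample by at most $nb\,\mathcal Ic^2\rho^{2\alpha+r}/4\le1$. Under this condition, Assouad's lemma [17, Theorem 2.12] states that any decoder errs, in worst-case expectation, on at least $1/20$ of the $p\rho^{-r}$ choices. Decode each choice by the nearer alternative in $L_2(P)$ on its cube. Each error then costs $\gtrsim\rho^{2\alpha+r}$, and $R^*\gtrsim p\nu$.

This proves the proposition for bounded $n$. By (5), it also proves it for bounded $d$. We now assume that both are large.

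*A common construction.* Let $a=(\mathbf x_1,\dots,\mathbf x_{r-1})$. Fix a nonzero smooth function $\chi:\mathbb R^{r-1}\to[0,1]$ supported in the unit cube, with $\chi=1$ if $r=1$. Let $\varrho$ be nondecreasing, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. It is smooth unless stated otherwise. For $0<w\le h\le1/2$, put
$$\psi_{w,h}(u)=\varrho(3u/w)+\varrho(3(h-u)/w)-1,\qquad g(a,u)=B\,\chi(a/w)\,\psi_{w,h}(u).$$
The function $\psi_{w,h}$ vanishes outside $[0,h]$. It equals 1 on a plateau between two ramps of length $w/3$. By scaling, $g\in\mathcal D(\alpha,C/2)$ and $|g|\le\gamma/2$ whenever $B\le c_2w^\alpha$, for a constant $c_2$.

For $k=r,\dots,d$, let all $p$ components of $f^{(k)}$ equal $g(a,\mathbf x_k)$. For uniform $U$, the variance of $\psi_{w,h}(U)$ is at least $h/6$. Assumption 3 therefore gives, for $k\ne k'$,
$$\sum_j\|f_j^{(k)}-f_j^{(k')}\|_P^2\gtrsim pB^2w^{r-1}h.\tag{9}$$

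We use Fano's inequality [17] in the following form. If $M$ laws have divergence at most $\mathcal K$ from a common law, every test among them has average error at least $1-(\mathcal K+\log2)/\log M$. Here $M=d-r+1$. If the divergence per observation is at most $\delta/8$, the average error is at least $1/2$. Testing by the nearest $f^{(k)}$ then shows
$$R^*\gtrsim pB^2w^{r-1}h.\tag{10}$$
In every reference law below, $\mathbf x$ has law $P$.

*The term $\min(p,\delta)$.* Take $w=h=1/2$ and $B^2=c\min(1,\delta/p)$ with $c$ small. By Lemma 8, the divergence from $P\otimes Q_B$ is at most $\delta/8$. So (10) gives $R^*\gtrsim\min(p,\delta)$.

*The term $p\Psi_0$, for $\alpha<1$.* Let $\varrho$ be the Cantor function with contraction ratio $\lambda=2^{-1/\alpha}<1/2$. It is $\alpha$-Hölder, so the construction remains valid. The law of $\varrho(U)$ is discrete, with $2^m$ atoms of mass $(1-2\lambda)\lambda^m$ for each $m\ge0$. Its entropy $H_\alpha$ is finite because $2\lambda<1$. Conditioning on whether $U$ lies outside $[0,h]$, on the plateau, or on a ramp gives
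$$H(\psi_{w,h}(U))\le H(h)+h\log2+hH_\alpha\lesssim h\log(e/h).$$

Reveal the noiseless values $g(a^i,\mathbf x_k^i)$, from which the data can be simulated. As reference, use the law of $(\mathbf x,g(a,U))$ with $U$ independent of $\mathbf x$. The conditional laws differ only when $a\in[0,w]^{r-1}$. So the divergence per observation is at most $b\,w^{r-1}H(\psi_{w,h}(U))$.

Take $w=h=c\,\tau(\delta)^{1/r}$ and $B=c_2w^\alpha$. The divergence is $\lesssim c^r\log(e/c^r)\,\delta$, and is at most $\delta/8$ for small $c$. By (10), $R^*\gtrsim p\Psi_0$.

*The term $p\Psi_1$, for $\alpha\ge1$.* We may assume $\Psi_1\ge\nu$ and $p\Psi_1\ge\delta$, since otherwise an earlier bound suffices. By (5), $W^{-2\alpha}\le N$, so $\ell(W)\lesssim L$. By (4), $\tau(LW)\ge c_3W$ for a constant $c_3\in(0,1]$. We may therefore take
$$w=c\,c_3W,\qquad h=c\,\tau(LW),\qquad B=c_2w^\alpha,$$
where $c\le1/2$ is a small constant. Then $B^2w^{r-1}h\asymp\Psi_1$.

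First let $p\le n$. Given $\mathbf x$, use the reference $P_0$ if $a\notin[0,w]^{r-1}$, and otherwise use
$$(1-h)P_0+\tfrac h2P_{B\chi(a/w)}+\tfrac h2Q_B .$$
In the first case the conditional divergence is zero. In the second it is at most:

- $2h$, if $\mathbf x_k\notin[0,h]$;
- $\log(2/h)$, if $\mathbf x_k$ is on the plateau;
- $\log(2/h)+O(L)$, if $\mathbf x_k$ is on a ramp, by Lemma 8.

The divergence per observation is therefore
$$\lesssim w^{r-1}\big(h\log(e/h)+wL\big)\lesssim c\log(e/c)\,LW^r\le c\log(e/c)\,\delta.\tag{11}$$
For small $c$, (10) gives $R^*\gtrsim p\Psi_1$.

Now let $p>n$, so that $L\asymp\log n$. We hide the fine digits of $g$ with a small random function shared by all responses. Let $Z_0,\dots,Z_{n^3-1}$ be i.i.d. with density $\cos^2(\pi z/2)$ on $[-1,1]$, and put
$$\omega(u)=B'\sum_lZ_l\,\psi_{n^{-5},n^{-3}}(u-ln^{-3}),\qquad B'=n^{-5\alpha-1}.$$
Under hypothesis $k$, let every component of $f$ equal $g(a,\mathbf x_k)+\omega(\mathbf x_k)$. The summands of $\omega$ have disjoint interiors of support, so its derivative of each fixed order $m$ is $O(B'n^{5m})$. Hence Assumption 1 holds for large $n$.

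Reveal the noiseless values. Except with probability $2b/n$, the points $\mathbf x_k^1,\dots,\mathbf x_k^n$ lie on distinct plateaus of $\omega$. Given such a design, the values $\omega(\mathbf x_k^i)$ are i.i.d. copies of $B'Z_0$. After averaging over $\omega$, the revealed sample is thus within total variation $2b/n$ of $n$ independent copies of
$$(\mathbf x,\ g(a,\mathbf x_k)+B'Z_0).$$

This is a one-response model whose noise has Fisher information $\pi^2/B'^2$. The bound of Lemma 8 for it is $O(\log n)=O(L)$, so (11) holds for this model. Every test in the original model therefore has average error at least $1/2-2b/n\ge1/4$.

Finally, $\sup\omega^2\le n^{-12}$, whereas $\Psi_1\ge1/n$. The perturbation is negligible relative to the separation (9). Testing by the nearest $f^{(k)}$ again gives $R^*\gtrsim p\Psi_1$. □

## 4 Computational Algorithm

For given $A$, $m$ and $J$, screening solves one least squares problem in each nonempty cell. All responses share the same design matrix in that cell. The main cost is the enumeration of the sets $A$.

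One may restrict $\Theta$ to $s\le s_{\max}$ and $m\le m_{\max}$. The proof uses only the triple $\theta^*$, so Theorem 1 continues to hold for $r\le s_{\max}$ and $\alpha\le m_{\max}+1$. With these limits fixed, the procedure takes $O(d^{s_{\max}}np\log^2n)$ arithmetic operations.

Exact minimization in the screening step is not needed. An additive error of order $pD+\log d$ in the criterion leaves Lemma 2, and hence Theorem 1, unchanged. We do not claim that the greedy searches of [6, 9] reach this accuracy.

## 5 Conclusions

For fixed smoothness and sparsity, we have determined the minimax rate of jointly sparse multivariate regression for every sample size, ambient dimension and number of responses. A refitted MDRT attains it adaptively. The responses share the selection cost caused by noise, but each still pays a cost caused by the common random design. The dependence of the constants on a growing $r$ is not addressed here.

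## References

[1] K. Bertin and G. Lecué. Selection of variables and dimension reduction in high-dimensional non-parametric regression. *Electronic Journal of Statistics*, 2, 2008.

[2] A. Cohen, M. A. Davenport, and D. Leviatan. On the stability and accuracy of least squares approximations. *Foundations of Computational Mathematics*, 13, 2013.

[3] A. Dalalyan, Y. Ingster, and A. B. Tsybakov. Statistical inference in compound functional models. *Probability Theory and Related Fields*, 158, 2014.

[4] D. L. Donoho. CART and best-ortho-basis: a connection. *Annals of Statistics*, 25, 1997.

[5] B. Efron and C. Stein. The jackknife estimate of variance. *Annals of Statistics*, 9, 1981.

[6] J. H. Friedman. Multivariate adaptive regression splines. *Annals of Statistics*, 19, 1991.

[7] L. Györfi, M. Kohler, A. Krzyżak, and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

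[8] S. Jeong and V. Ročková. The art of BART: minimax optimality over nonhomogeneous smoothness in high dimension. *Journal of Machine Learning Research*, 24, 2023.

[9] H. Liu and X. Chen. Multivariate dyadic regression trees for sparse learning problems. In *NIPS*, 2010.

[10] H. Liu, J. Lafferty, and L. Wasserman. Nonparametric regression and classification with joint sparsity constraints. In *NIPS*, 2008.

[11] K. Lounici, M. Pontil, S. van de Geer, and A. B. Tsybakov. Oracle inequalities and optimal inference under group sparsity. *Annals of Statistics*, 39, 2011.

[12] S. Mendelson. Learning without concentration. *Journal of the ACM*, 62, 2015.

[13] M. Rudelson and R. Vershynin. The Littlewood–Offord problem and invertibility of random matrices. *Advances in Mathematics*, 218, 2008.

[14] C. Scott and R. D. Nowak. Minimax-optimal classification with dyadic decision trees. *IEEE Transactions on Information Theory*, 52, 2006.

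[15] Y. M. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 23, 1987.

[16] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

[17] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[18] N. Verzelen. Minimax risks for sparse regressions: ultra-high dimensional phenomenons. *Electronic Journal of Statistics*, 6, 2012.

[19] L. Wasserman and K. Roeder. High-dimensional variable selection. *Annals of Statistics*, 37, 2009.

[20] Z. Xu, S. Ghosh, and Y. S. Tan. On the statistical optimality of optimal decision trees. arXiv:2603.05340, 2026.

[21] Y. Yang and S. T. Tokdar. Minimax-optimal nonparametric regression in high dimensions. *Annals of Statistics*, 43, 2015.
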